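# A Short Proof of Berger's Tail Minimaxity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have density $f(x-\theta)$ on $R^p$, and let $\theta$ be estimated under a loss $L(\delta-\theta)$. Under smoothness and moment conditions on $L$ and $f$, and decay conditions on a bounded function $\gamma$, Berger (1976) expanded the difference between the risks of $X+\gamma(X)$ and $X$ up to an error $o(|\theta|^{-2})$. His criteria for tail minimaxity rest on this expansion. We prove it by one application of dominated convergence and a direct bound on a small ball. The proof uses only part of his hypotheses. For squared error loss it needs three moments instead of four, and no lower order suffices.

## 1. Introduction

Let $X=\theta+Z$, where $\theta\in R^p$ is unknown, $p\ge3$, and $Z$ has Lebesgue density $f$. An estimate $\delta$ of $\theta$ is charged $L(\delta-\theta)$, with $L$ continuous, nonnegative and zero at the origin. As in Berger (1976), the estimator $\delta_0(X)=X$ is taken to be minimax and to be the unique best invariant estimator. Uniqueness implies that its risk $EL(Z)$ is finite.

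For a measurable estimator $\delta(x)=x+\gamma(x)$, the excess risk over $\delta_0$ is
$$\Delta_\delta(\theta)=E\big[L(Z+\gamma(\theta+Z))-L(Z)\big].$$
Berger calls $\delta$ *tail minimax* if $\Delta_\delta\le0$ outside a compact set. His main result, Theorem 1 below, approximates $\Delta_\delta$ at infinity by a first order differential expression in $\gamma$.

Taylor approximation of risk differences goes back to Stein (1956) and, for general densities and losses, to Brown (1966). Brown and Zhao (2012) give an account of this line of argument. Brown (1979), circulated in 1974, turned it into a general heuristic whose error terms must be checked in each problem. Berger carried out that check for location vectors. Maruyama and Takemura (2008) obtained related approximations for spherically symmetric densities, also by dividing the sample space into regions. I know of no later proof of Berger's general theorem.

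Berger's proof removes a small ball and expands $L$, which produces five integrals. The cubic integral is estimated on two further regions. The linear integral is treated by expanding $\gamma$ on another region, with a Chebyshev argument on the complement. The quadratic integral requires a parallel treatment of the products $\gamma_i\gamma_j$.

The proof given here keeps the error as a single integrand. For a fixed nonzero value of $Z$, the expansion is an exercise in calculus, so the only issue is to pass the limit under the expectation. For this a crude bound is enough, and one is supplied by
$$|\theta|\,|\gamma(\theta+z)|\le K(1+|z|),$$
which holds for *all* $\theta$ and $z$. The five integrals and the Chebyshev arguments are then unnecessary, and the products $\gamma_i\gamma_j$ need no remainder estimate.

The tools are standard. The displayed bound is a form of Peetre's inequality, and dominating a Taylor remainder is a familiar step in the theory of $M$-estimation. The small ball, and the use of Taylor's formula within half the distance to the origin, are taken from Berger's proof.

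Section 2 proves the expansion and recovers Berger's criteria. Section 3 examines the moment condition for power losses.

## 2. Theoretical results

Superscripts in parentheses denote partial derivatives. Write $\nabla L$ for the gradient of $L$ (a row vector), $H$ for its Hessian, and $D^3L$ for its array of third derivatives. Let $J_\gamma$ be the matrix with entries $\gamma_i^{(j)}$. The norm $|\cdot|$ of any array is the square root of the sum of its squared entries, and $\operatorname{ch}_{\max}$ is the largest eigenvalue. Put
$$A(z)=1+|\nabla L(z)|+|H(z)|+|D^3L(z)|,\qquad z\ne0.$$
Let $\mathscr L=EH(Z)$, and let $M$ have entries $m_{ij}=E[L^{(i)}(Z)Z_j]$. The letter $K$ denotes constants that depend on neither $\theta$ nor $z$. The numbering below follows Berger (1976).

**Assumptions.**

1. $L$ is three times continuously differentiable on $R^p\setminus\{0\}$.
2. $E\nabla L(Z)=0$.
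3. $\mathscr L$ is positive definite.
4. The eigenvalues of $M$ are positive.
5. $E[(1+|Z|)^2A(Z)]<\infty$.
6. $|D^3L(z+y)|\le K(1+|D^3L(z)|)$ whenever $|y|<|z|/2$.
7. As $\varepsilon\to0$,
$$P(|Z|<\varepsilon)=o(\varepsilon^2),\qquad E[|\nabla L(Z)|;\,|Z|<\varepsilon]=o(\varepsilon),\qquad E[|H(Z)|;\,|Z|<\varepsilon]=o(1).$$
8. $|\gamma(x)|<\beta<\infty$ for every $x$.
9. For $|x|>T$, all second order partial derivatives of $\gamma$ exist. As $|x|\to\infty$,
$$\gamma(x)=O(|x|^{-1}),\qquad \gamma_i^{(j)}(x)=o(|x|^{-1}),\qquad \gamma_i^{(j,k)}(x)=o(|x|^{-2}).$$

**Discussion of Assumptions.** Assumptions 5 and 6 are weaker than Berger's, and the others are equivalent to his. In place of Assumption 5 he requires $1$, $|\nabla L|$ and $|D^3L|$ to be integrable against $(1+|z|)^3f(z)$, and $|H|$ to be integrable against $(1+|z|)^4f(z)$. His Assumption 6 imposes our inequality on each third derivative separately, and adds a growth condition on $L$ which we do not need. Assumptions 3 and 4 play no part in Theorem 1. The following statement therefore contains his Theorem 1.

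**Theorem 1.** *Under Assumptions 1, 2 and 5–9, as $|\theta|\to\infty$,*
$$\Delta_\delta(\theta)=\operatorname{tr}(J_\gamma(\theta)M^t)+\tfrac12\gamma^t(\theta)\mathscr L\gamma(\theta)+o(|\theta|^{-2}).\tag{2.1}$$

**Proof.** Let $|\theta|$ be large, in particular greater than $2T$. Abbreviate $g=\gamma(\theta)$, $J=J_\gamma(\theta)$ and $h=\gamma(\theta+z)$. For $z\neq0$ set
$$D_\theta(z)=L(z+h)-L(z)-\nabla L(z)(g+Jz)-\tfrac12g^tH(z)g.$$
By Assumption 2 and the definitions of $M$ and $\mathscr L$, the error term in (2.1) is $ED_\theta(Z)$. We show that $|\theta|^2E|D_\theta(Z)|\to0$.

*Bounds on $\gamma$.* Both $|\gamma(x)|$ and $|x||\gamma(x)|$ are bounded, so
$$|\theta||h|\le|\theta+z||h|+|z||h|\le K(1+|z|).$$
Together with Assumption 9, this gives
$$|h|+|g|+|Jz|\le K(1+|z|)/|\theta|\qquad\text{for all }z.\tag{2.2}$$

If $|z|\le|\theta|/2$, the second partial derivatives of $\gamma$ are uniformly $o(|\theta|^{-2})$ on the ball with center $\theta$ and radius $|z|$. Hence, uniformly in such $z$,
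$$|h-g-Jz|\le o(|\theta|^{-2})\,|z|^2.\tag{2.3}$$
(Continuity of these derivatives is not needed. Starting from $\theta$, apply the mean value theorem one coordinate at a time, first to $\gamma_i^{(j)}$ and then to $x\mapsto\gamma(x)-Jx$. The paths stay in the ball.)

If $|z|>|\theta|/2$, we may multiply the right side of (2.2) by $2|z|/|\theta|>1$. In either case,
$$|h-g-Jz|\le K(1+|z|)^2/|\theta|^2.\tag{2.4}$$

*The pointwise limit.* Fix $z\ne0$. Since $h=O(|\theta|^{-1})$, Taylor's formula at $z$ gives
$$L(z+h)-L(z)=\nabla L(z)h+\tfrac12h^tH(z)h+o(|\theta|^{-2}).$$
By (2.3) and Assumption 9, $h=g+Jz+o(|\theta|^{-2})=g+o(|\theta|^{-1})$. Use the first form in the linear term and the second in the quadratic term. This shows that $|\theta|^2D_\theta(z)\to0$.

*Domination where $|h|<|z|/2$.* The segment from $z$ to $z+h$ avoids the origin. By Taylor's formula, Assumption 6 and $|h|<\beta$,
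$$|L(z+h)-L(z)-\nabla L(z)h|\le|h|^2|H(z)|+K|h|^3(1+|D^3L(z)|)\le K|h|^2A(z).$$
With (2.2) and (2.4), this yields
$$|\theta|^2|D_\theta(z)|\le K|\theta|^2\big(|h|^2+|h-g-Jz|+|g|^2\big)A(z)\le K(1+|z|)^2A(z).$$
The last bound is integrable by Assumption 5. By dominated convergence, along any sequence with $|\theta|\to\infty$, the contribution of $\{z:|h|<|z|/2\}$ to $|\theta|^2E|D_\theta(Z)|$ tends to zero.

*The remaining set, where $|z|\le2|h|$.* Here $|z|<2\beta$, so (2.2) gives $|h|+|g|+|Jz|\le K/|\theta|$. In particular, $|z|<c/|\theta|$ for a constant $c$. Since $L$ is bounded on the ball of radius $3\beta$, the definition of $D_\theta$ gives
$$|\theta|^2|D_\theta(z)|\le K\big(|\theta|^2+|\theta||\nabla L(z)|+|H(z)|\big).$$
The expectation of the right side over $\{|Z|<c/|\theta|\}$ tends to zero by Assumption 7. ∎

For completeness we derive Berger's criteria from Theorem 1. These deductions are his. Let $\mathscr D\gamma(\theta)$ denote the sum of the two main terms in (2.1).

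**Corollary 1.** *Under the assumptions of Theorem 1, put $\lambda=\limsup_{|\theta|\to\infty}|\theta|^2\mathscr D\gamma(\theta)$. If $\lambda<0$, then $\delta$ is tail minimax. If $\lambda>0$, then $\delta$ is neither tail minimax nor minimax.*

**Proof.** By (2.1), $\lambda$ is also the upper limit of $|\theta|^2\Delta_\delta(\theta)$. ∎

Now let $B$ be a nonzero $p\times p$ matrix, $C$ a positive definite matrix, and $r$ a measurable real function. Consider
$$\gamma(x)=-r(x)Bx/(x^tCx),\qquad x\ne0.\tag{2.5}$$
Put
$$u=\operatorname{ch}_{\max}[M^tB+C^{-1}B^tMC],\qquad v=\operatorname{ch}_{\max}[C^{-1}B^t\mathscr LB].$$
Under Assumption 3, $v>0$.

**Theorem 2.** *Let Assumptions 1–3 and 5–7 hold, and let $\gamma$ be bounded and of the form (2.5). Suppose there are positive $T,\varepsilon_1,\varepsilon_2$ such that, for $|x|>T$:*

*(a) $r$ has all second order partial derivatives, with $r^{(i)}(x)=o(1)$ and $r^{(i,j)}(x)=o(|x|^{-1})$ as $|x|\to\infty$;*

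*(b) $\nabla r(x)M^tBx\ge0$;*

*(c) $\varepsilon_1\le r(x)\le\{2\operatorname{tr}(BM^t)-2u-\varepsilon_2\}/v$.*

*Then $\delta(X)=X+\gamma(X)$ is tail minimax.*

**Proof.** The map $x\mapsto Bx/(x^tCx)$ is smooth away from zero and homogeneous of degree $-1$. Assumption 9 therefore follows from (a), (c) and the product rule. With $q=\theta^tC\theta$ and $|\theta|>T$, differentiation gives
$$\mathscr D\gamma(\theta)=-\frac{\nabla r(\theta)M^tB\theta}{q}-\frac{r(\theta)}{q}\left\{\operatorname{tr}(BM^t)-\frac{\theta^t(CM^tB+B^tMC)\theta}{q}-\frac{r(\theta)}2\,\frac{\theta^tB^t\mathscr LB\theta}{q}\right\}.$$
The two ratios of quadratic forms are at most $u$ and $v$, respectively. By (c), the expression in braces is at least $\varepsilon_2/2$. With (b), this gives $\mathscr D\gamma(\theta)\le-\varepsilon_1\varepsilon_2/(2q)$, and Corollary 1 applies. ∎

## 3. Applications

**A. Power losses.** Let $L(x)=|x|^a$ with $a>0$. Suppose that $f$ is bounded near the origin and that Assumption 2 holds.

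By homogeneity and rotation invariance, $|\nabla L|$, $|H|$ and $|D^3L|$ are constant multiples of $|z|^{a-1}$, $|z|^{a-2}$ and $|z|^{a-3}$. Assumption 6 follows. Since $p\ge3$, so do Assumption 7 and the integrability of $Af$ near zero. Thus (2.1) holds for every $\gamma$ satisfying Assumptions 8 and 9, provided that
$$E|Z|^{\max(2,\,a+1)}<\infty.$$
Berger's moment assumption requires the exponent $\max(3,a+2)$.

Stating Assumption 6 with norms matters for these losses. For $L(x)=|x|$, the derivative $L^{(1,2,3)}(x)=3x_1x_2x_3/|x|^5$ vanishes at $(t,0,\dots,0)$, but is of order $t^{-2}$ at $(t,t/4,t/4,0,\dots,0)$. The inequality therefore fails for this single derivative as $t\to0$.

**B. Sharpness for squared error loss.** For $L(x)=|x|^2$, Assumption 5 says that $E|Z|^3<\infty$. The exponent 3 cannot be replaced by any smaller number.

To see this, let $e$ be the first unit vector and put $\theta^k=2^ke$ for $k\ge1$. Let $f$ spread mass $\frac72\,8^{-k}$ uniformly over each of the two open unit balls centered at $\pm\theta^k$. These balls are disjoint, and the total mass is one. The density is symmetric, vanishes near zero, and has finite absolute moments of every positive order below 3.

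Take $\gamma(x)=-e$ for $|x|<1$, and $\gamma(x)=0$ otherwise. All the assumptions except the fifth hold, and $\mathscr D\gamma(\theta)=0$ for $|\theta|>1$. However,
$$\Delta_\delta(\theta^k)=E\big[1-2Z_1;\ |Z+\theta^k|<1\big]=\tfrac72\,8^{-k}(1+2^{k+1})>7|\theta^k|^{-2},$$
so (2.1) fails.
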